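# The Limits of Scheduling in SGD: Worst-Case Rates over All Data Orders and Nonnegative Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) on an average of $n$ losses is biased relative to gradient descent. We ask how much of this bias can be removed by a scheduler that knows the problem and chooses the order of the losses and every step size.

For $L$-smooth non-convex losses with gradient dissimilarity $\zeta$ and initial gap $\Delta$, in high dimension and for small $\varepsilon$, we prove that every order and every sequence of nonnegative step sizes needs $\Omega\big(\frac{L\Delta}{\varepsilon^2}\min\{\sqrt n\,\zeta/\varepsilon,\ \zeta^2/\varepsilon^2\}\big)$ steps in the worst case to reach gradient norm $\varepsilon$. The better of random reshuffling and independent sampling attains this bound.

For convex losses on $\mathbb R^d$ with a $\mu$-strongly convex mean and $L/\mu$ above an absolute constant, the worst-case squared error after $T$ such steps is $\Omega\big(\min\{\frac{\zeta^2}{\mu^2T},\ \frac{\min(n,d)L\zeta^2}{\mu^3T^2}\}\big)$. Up to an exponentially decaying term, this is tight when $d\ge n$ or $T$ is large. Both lower bounds hold even if consecutive steps on the same loss are free.

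For twice continuously differentiable convex losses with a nondegenerate minimizer, the factor $\min(n,d)$ disappears asymptotically, and the remaining error comes from the implicit gradient alignment regularizer. We give two analytic losses for which no real step sizes, negative ones included, can remove it.

## 1 Introduction

Consider minimizing $f(x)=\frac1n\sum_{i=1}^n f_i(x)$, where $f_i$ is the loss of an example, a fixed mini-batch or a client, by the updates
$$x_{t+1}=x_t-\alpha_t\nabla f_{i_t}(x_t).\tag{1}$$
Dandi, Barba and Jaggi (2022), building on Smith et al. (2021), studied (1) with a small constant step $\alpha$ and a random order whose law is invariant under reversal. To second order in $\alpha$, the expected iterates follow gradient descent on $f+\frac\alpha2r$, where
$$r(x)=\frac1{2n}\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2 .$$
They call this *implicit gradient alignment* and attribute it to the sequential use of the losses.

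Their analysis leaves a basic question. Is a bias forced by sequential updates as such, or only by the schedules in common use?

There are good reasons to expect more from a clever schedule. Orders that balance the gradients beat random ones in low dimension. Long steps accelerate gradient descent without momentum. A scheduler that knows the losses has $T$ real parameters to spend on $d$ equations, so it might even land exactly on the minimizer.

We show that, in the worst case, it cannot. We construct losses for which every gradient ray, however far it is followed, misses a convex set around the target. The set can shrink only slowly as the run proceeds. The argument is deterministic and applies to all schedules at once. It therefore covers line searches, adaptive scalar step sizes, importance sampling, greedy selection and curricula.

Our contributions are the following.

1. For smooth non-convex losses in high dimension and small target accuracy, we determine up to a constant the optimal number of steps over all orders and nonnegative step sizes. Random sampling with a constant step is optimal (Theorem 1).
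2. For convex losses with a strongly convex mean and condition number above a constant, we prove a lower bound over the same schedules (Theorem 2). For large $T$ it exceeds the best bound we know for arbitrary orders, which assumed a constant step, by the factor $\min(n,d)$. We match it up to an exponentially decaying term when $d\ge n$ or $T$ is large (Theorem 3).
3. For twice continuously differentiable convex losses with a nondegenerate minimizer, we show that the alignment term determines the optimal asymptotic worst-case rate over all *real* step sizes (Theorems 4 and 5).
4. Theorems 1 and 2 charge only for changes of index. They therefore bound the communication of sequential federated learning with arbitrary client selection and unlimited local steps.

## 2 Related Work

Lower bounds for random reshuffling with a constant step are due to Safran and Shamir (2020), Rajput, Gupta and Papailiopoulos (2020), and Cha, Lee and Yun (2023). The second of these works uses a jump in curvature at the minimizer to turn fluctuations into drift. The cones in our constructions are a many-dimensional version of that idea.

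Rajput, Lee and Papailiopoulos (2022) asked whether random permutations are optimal. For convex components and a strongly convex mean, they proved a lower bound of order $1/(nT^2)$ for arbitrary permutations. Cha, Lee and Yun (2023) raised it to $L\zeta^2/(\mu^2T^2)$ in function value. These are the closest results to ours, and both assume a constant step. In fixed dimension, the dependence on $n$ and $T$ in the latter bound is attained by the gradient balancing method GraB (Lu, Guo and De Sa 2022). In high dimension, a factor $n$ separated it from the upper bound for random reshuffling (Mishchenko, Khaled and Richtárik 2020). Theorem 2 closes this gap.

For non-convex problems, Drori and Shamir (2020) and Arjevani et al. (2023) prove lower bounds of order $\varepsilon^{-4}$ when the noise is random and outside the algorithm's control. Our scheduler selects the noise and knows the objective. We use the chain function of Carmon et al. (2020), together with the smooth masking of its first unfinished link introduced by Arjevani et al.

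Step sizes alone accelerate gradient descent (Altschuler and Parrilo 2025), and Jeong and Hong (2026) prove matching lower bounds over all real step sizes. Negative steps make gradient descent-ascent converge (Shugart and Altschuler 2025). An omniscient teacher can make SGD converge linearly if its pool of examples is rich enough (Liu et al. 2017).

The expansions of Smith et al. (2021), Dandi, Barba and Jaggi (2022), and Lim, Kim and Moon (2025) describe the bias of particular schedules for small steps. Theorem 4 is close to the asymptotic analysis of Gürbüzbalaban, Ozdaglar and Parrilo (2021) and uses the reversed passes of Rajput, Lee and Papailiopoulos (2022). The proof of Theorem 5 is inspired by the fact that gradient steps never decrease the norm of a scale-invariant parameter (Arora, Li and Lyu 2019).

## 3 Setup

Let $n,d\ge2$ and $n\wedge d=\min(n,d)$. Each $f_i:\mathbb R^d\to\mathbb R$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz. The letters $c$ and $C$ denote positive absolute constants whose values may change.

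A *run* is any finite sequence satisfying (1). It is *nonnegative* if every $\alpha_t\ge0$. Step sizes have no upper bound, and the indices need not form permutations. A *visit* is a maximal block of consecutive steps with the same index. A run with $T$ steps has at most $T$ visits.

We use two standard classes of problems.

- **Non-convex.** Here $f(x_0)-\inf f\le\Delta$, and $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i$ and $x$.
- **Convex.** Each $f_i$ is convex, $f$ has a minimizer $x^\star$, and $\|\nabla f_i(x^\star)\|\le\zeta$ for all $i$. We write $R=\|x_0-x^\star\|$. The problem is *strongly convex* if $f$ is also $\mu$-strongly convex on $\mathbb R^d$, and we write $\kappa=L/\mu$.

*Independent sampling* draws each $i_t$ uniformly. *Random reshuffling* uses a fresh uniform permutation for each pass of $n$ steps.

## 4 Analysis and Optimal Schedules

The first two lower bounds rest on one fact. If the gradient differences form a simplex, then a scheduler must use more than half of them before they can cancel. For $m\ge2$, let $e_1,\dots,e_m$ be unit vectors with $\langle e_j,e_l\rangle=-1/(m-1)$ for $j\ne l$, so that $\sum_je_j=0$. Give each loss a *type* in $\{1,\dots,m\}$. All proofs are in the Appendix.

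**Lemma 1.** *A run with at most $T$ visits splits into $J\le1+3T/m$ consecutive phases with the following property. Each phase has a unit vector $w$ such that $\langle w,e_j\rangle\ge1/\sqrt m$ for every type $j$ used in that phase.*

### 4.1 Non-Convex Losses

**Theorem 1.** *Let $0<\varepsilon\le c\min\{\zeta,\sqrt{L\Delta}\}$ and $d\ge n+L\Delta/\varepsilon^2$. There is a non-convex problem on which every nonnegative run with fewer than*
$$c\,\frac{L\Delta}{\varepsilon^2}\,\min\Big\{\frac{\sqrt n\,\zeta}{\varepsilon},\ \frac{\zeta^2}{\varepsilon^2}\Big\}$$
*visits has $\|\nabla f\|>\varepsilon$ at every iterate, and at every convex combination of its iterates.*

Independent sampling reaches gradient norm $\varepsilon$ in $O(L\Delta\zeta^2/\varepsilon^4)$ steps (Ghadimi and Lan 2013). Random reshuffling takes $O(nL\Delta/\varepsilon^2+\sqrt n\,L\Delta\zeta/\varepsilon^3)$ steps (Mishchenko, Khaled and Richtárik 2020), and the second term dominates when $\sqrt n\le\zeta/\varepsilon$. Both guarantees are in expectation and use a constant step. Hence **in the range of Theorem 1, the better of these two methods is worst-case optimal among all nonnegative schedules, up to a constant.**

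Methods outside the form (1) can do better. Variance reduction needs only $O(n+\sqrt n\,L\Delta/\varepsilon^2)$ gradients (Fang et al. 2018).

In the hard instance, progress along a chain of coordinates is possible only while the other coordinates lie in a small gate. By Lemma 1, short steps spend little time in the gate during a phase. A long step can complete one link of the chain, but it takes many phases to return afterwards.

### 4.2 Convex Losses

Define
$$\Phi(T)=\min\Big\{\frac{\zeta^2}{\mu^2T},\ \frac{(n\wedge d)\,L\zeta^2}{\mu^3T^2}\Big\}.$$

**Theorem 2.** *Let $\kappa\ge35000$ and $T\ge1$. There are a strongly convex problem and a unit vector $u$ with the following property. For every $R>0$, every nonnegative run from $x^\star+Ru$ with at most $T$ visits satisfies*
$$\|x_t-x^\star\|^2\ge c\min\{R^2,\Phi(T)\}\qquad\text{for all }t.$$
*If all step sizes are at most $1/(112\mu)$, the bound also holds for every convex combination of the iterates.*

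Multiplying by $\mu/2$ gives a bound on $f(x_t)-f(x^\star)$. Each hard loss is a convex quadratic plus a multiple of the squared distance to a fixed cone. Choosing $\mu$ as a function of $T$ gives the next statement.

**Corollary 1.** *For all $L,\zeta,R>0$ and $T\ge1$, there is a convex problem on which every iterate of every nonnegative run with at most $T$ visits satisfies*
$$f(x_t)-f(x^\star)\ge c\min\Big\{LR^2,\ \frac{\zeta R}{\sqrt T},\ \Big(\frac{(n\wedge d)L\zeta^2R^4}{T^2}\Big)^{1/3}\Big\}.$$

### 4.3 Schedules That Attain the Bounds

**Theorem 3.** *(a) Suppose $T\le12(n\wedge d)\kappa$ or $T\ge12n\kappa\log\frac{en}{n\wedge d}$. One of these always holds when $d\ge n$. On every strongly convex problem, some random nonnegative run of at most $T$ steps ends at a point $x$ with*
$$\mathbb E\|x-x^\star\|^2\le C\big(\kappa R^2e^{-cT/\kappa}+\Phi(T)\big).$$

*(b) On every convex problem and for $T\ge n$, some random nonnegative run of at most $T$ steps has*
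$$\mathbb E\min_t f(x_t)-f(x^\star)\le C\Big(\frac{nLR^2}{T}+\Big(\frac{(n\wedge d)L\zeta^2R^4}{T^2}\Big)^{1/3}\Big).$$

*When $d\ge n$, these runs use only independent sampling and random reshuffling.*

For $d<n$, the runs use an order that balances the vectors $\nabla f_i(x^\star)$. Theorem 3 combines known techniques, and we include it to show that the lower bounds lose no logarithmic factor. For large $T$, the optimal worst-case squared error on strongly convex problems with $\kappa\ge35000$ is therefore $\Theta\big((n\wedge d)L\zeta^2/(\mu^3T^2)\big)$.

### 4.4 Implicit Gradient Alignment

The losses in Theorem 2 are not twice differentiable at $x^\star$. With continuous Hessians, following each pass by its reverse cancels the second-order terms that depend on the order. Only the alignment term remains.

**Theorem 4.** *Consider a convex problem with $f_i\in C^2$ and $H=\nabla^2f(x^\star)\succeq\mu I$. Use the order $1,\dots,n,n,\dots,1$ in every pass, with step size $3/(\mu n(k+12L/\mu))$ in pass $k=0,1,\dots$. As $T\to\infty$ along the ends of passes,*
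$$T(x_T-x^\star)\to-\frac{18}{\mu}\,(6H-\mu I)^{-1}\nabla r(x^\star).$$
*The squared norm of this limit is at most $13L\zeta^2/\mu^3$, for every $n$ and $d$.*

The alignment term is even in the step size, so changing the sign of the steps does not reverse it. The next theorem turns this observation into an exact obstruction for steps of any length.

**Theorem 5.** *(a) Let $L\ge64\mu$. There is a convex problem with $n=d=2$, real-analytic losses, $\nabla^2f(x^\star)\succeq\mu I$ and $\|\nabla r(x^\star)\|=\frac12\zeta\sqrt{L\mu}$, with the following property. Start at any distance $R>0$ from $x^\star$ in the direction $-\nabla r(x^\star)$. Then every run of $T$ steps, with arbitrary real step sizes, satisfies*
$$\|x_T-x^\star\|\ge\Big(\frac2R+\frac{4\mu^2T}{\|\nabla r(x^\star)\|}\Big)^{-1}.$$

*(b) For all $L,\zeta,R>0$ and $T\ge1$, there is a convex problem with $n=d=2$ and real-analytic losses on which every run of at most $T$ steps, with arbitrary real step sizes, satisfies*
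$$f(x_t)-f(x^\star)\ge c\min\big\{LR^2,\ \zeta^2/L,\ (L\zeta^2R^4/T^2)^{1/3}\big\}\qquad\text{for all }t.$$

In part (a), every infinite schedule has $\liminf T^2\|x_T-x^\star\|^2\ge L\zeta^2/(64\mu^3)$. Thus, when $L\ge64\mu$, the schedule of Theorem 4 is asymptotically worst-case optimal on its class up to a constant, and its leading error is determined by $\nabla r(x^\star)$. On the instance of part (a), gradient descent on $f$ converges linearly.

### 4.5 Federated Learning

In sequential federated learning (Li and Lyu 2023), a client trains the model locally and hands it to another client. Each hand-off starts one visit. Theorems 1 and 2 therefore bound communication for every client selection rule, every number of local steps and all nonnegative local step sizes.

The upper bounds above use no more visits than steps. In the range of Theorem 1, local steps and client selection together thus save at most a constant factor in the worst-case number of hand-offs.

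## 5 Future Work

We do not know whether negative steps can remove the factor $n\wedge d$ from Theorem 2, or improve the rate in Theorem 1. For $d<n$, the horizons excluded from Theorem 3(a) remain open. It would also be useful to interpolate between Theorems 2 and 4 in terms of a Lipschitz constant for the Hessians.

## References

Altschuler, J. M.; and Parrilo, P. A. 2025. Acceleration by Stepsize Hedging: Multi-Step Descent and the Silver Stepsize Schedule. *Journal of the ACM*.

Arjevani, Y.; Carmon, Y.; Duchi, J. C.; Foster, D. J.; Srebro, N.; and Woodworth, B. 2023. Lower Bounds for Non-Convex Stochastic Optimization. *Mathematical Programming*.

Arora, S.; Li, Z.; and Lyu, K. 2019. Theoretical Analysis of Auto Rate-Tuning by Batch Normalization. *ICLR*.

Carmon, Y.; Duchi, J. C.; Hinder, O.; and Sidford, A. 2020. Lower Bounds for Finding Stationary Points I. *Mathematical Programming*.

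Cha, J.; Lee, J.; and Yun, C. 2023. Tighter Lower Bounds for Shuffling SGD: Random Permutations and Beyond. *ICML*.

Chobanyan, S. 1994. Convergence a.s. of Rearranged Random Series in Banach Space and Associated Inequalities. *Probability in Banach Spaces 9*.

Dandi, Y.; Barba, L.; and Jaggi, M. 2022. Implicit Gradient Alignment in Distributed and Federated Learning. *AAAI*. arXiv:2106.13897.

Drori, Y.; and Shamir, O. 2020. The Complexity of Finding Stationary Points with Stochastic Gradient Descent. *ICML*.

Fang, C.; Li, C. J.; Lin, Z.; and Zhang, T. 2018. SPIDER: Near-Optimal Non-Convex Optimization via Stochastic Path-Integrated Differential Estimator. *NeurIPS*.

Ghadimi, S.; and Lan, G. 2013. Stochastic First- and Zeroth-Order Methods for Nonconvex Stochastic Programming. *SIAM Journal on Optimization*.

Gürbüzbalaban, M.; Ozdaglar, A.; and Parrilo, P. A. 2021. Why Random Reshuffling Beats Stochastic Gradient Descent. *Mathematical Programming*.

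Jeong, Y.; and Hong, Y. 2026. Silver Rate Is Sharp for Gradient Descent. arXiv:2611.30100.

Kulkarni, J.; Reis, V.; and Rothvoss, T. 2024. Optimal Online Discrepancy Minimization. *STOC*.

Li, Y.; and Lyu, X. 2023. Convergence Analysis of Sequential Federated Learning on Heterogeneous Data. *NeurIPS*.

Lim, J.; Kim, S.; and Moon, S.-M. 2025. Convergence Analysis of Federated Learning Methods Using Backward Error Analysis. arXiv:2503.03139.

Liu, W.; et al. 2017. Iterative Machine Teaching. *ICML*.

Lu, Y.; Guo, W.; and De Sa, C. 2022. GraB: Finding Provably Better Data Permutations than Random Reshuffling. *NeurIPS*.

Mishchenko, K.; Khaled, A.; and Richtárik, P. 2020. Random Reshuffling: Simple Analysis with Vast Improvements. *NeurIPS*.

Rajput, S.; Gupta, A.; and Papailiopoulos, D. 2020. Closing the Convergence Gap of SGD without Replacement. *ICML*.

Rajput, S.; Lee, K.; and Papailiopoulos, D. 2022. Permutation-Based SGD: Is Random Optimal? *ICLR*.

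Safran, I.; and Shamir, O. 2020. How Good Is SGD with Random Shuffling? *COLT*.

Shugart, H.; and Altschuler, J. M. 2025. Negative Stepsizes Make Gradient-Descent-Ascent Converge. Preprint.

Smith, S. L.; Dherin, B.; Barrett, D.; and De, S. 2021. On the Origin of Implicit Regularization in Stochastic Gradient Descent. *ICLR*.

Stich, S. U. 2019. Unified Optimal Analysis of the (Stochastic) Gradient Method. arXiv:1907.04232.

## A Appendix

### A.1 Conventions and Quoted Results

A superscript $+$ denotes a value after one step.

For a closed convex set $\mathcal K$, the function $\frac12\operatorname{dist}^2(x,\mathcal K)$ is convex, with 1-Lipschitz gradient $x-\Pi_{\mathcal K}x$. If $\mathcal K$ is a cone, this gradient lies in the polar cone.

*Rescaling by $(A,s)$* replaces each $f_i(x)$ by $As^2f_i(x/s)$. It multiplies distances by $s$, gradients by $As$, curvatures by $A$ and values by $As^2$. A step $\alpha$ on the new problem corresponds to a step $A\alpha$ on the old one.

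The proofs quote three results.

**(Q1)** (Carmon et al. 2020.) There is a smooth $\ell:\mathbb R^2\to\mathbb R$ that is bounded together with its first and second derivatives and has the following properties. It vanishes at $(a,b)$ whenever $|a|\le\frac12$. Both of its partial derivatives are nonpositive. Finally, $\partial_b\ell(a,b)<-1$ when $|a|\ge1>|b|$.

**(Q2)** (Stich 2019.) On a strongly convex problem, independent sampling with suitable nonnegative steps gives $\mathbb E\|x_T-x^\star\|^2\le C\big(\kappa R^2e^{-cT/\kappa}+\zeta^2/(\mu^2T)\big)$.

**(Q3)** (Kulkarni, Reis and Rothvoss 2024.) For any $g_1,\dots,g_n\in\mathbb R^d$ of norm at most 1, there are random signs $\epsilon_l$ for which every prefix sum $\sum_{l\le j}\epsilon_lg_l$ is $O(1)$-subgaussian. In particular, its expected squared norm is at most $Cd$.

### A.2 Main Proofs

#### Lemma 1

Let each phase consist of $\lfloor m/2\rfloor\ge m/3$ consecutive visits, except that the last may be shorter. Suppose a phase uses a set $S$ of $s\le m/2$ types. Let $w$ be the unit vector along $\sum_{j\in S}e_j$. This sum has squared norm $s(m-s)/(m-1)$. By symmetry, for $j\in S$,
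$$\langle w,e_j\rangle=\sqrt{\frac{m-s}{s(m-1)}}\ge\frac1{\sqrt m}.\qquad\blacksquare$$

#### Theorem 1: Non-Convex Losses

**The mean loss.** Fix $N\ge1$, $2\le m\le n$ and $Z\ge100\sqrt m$. Write $x=(z,v,y)$, where $v\in\mathbb R$, $y\in\mathbb R^N$, and $z$ lies in a Euclidean space containing $e_1,\dots,e_m$. Set $y_0=1$ and $\ell_j(y)=\ell(y_{j-1},y_j)$.

Let $\sigma:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,\frac14]$ and equal to 0 on $[1,\infty)$. Define
$$\Theta_j(y)=\sigma\Big(16\sum_{l\ge j}\big(|y_l|-\tfrac14\big)_+^2\Big),\qquad B=\sum_{j=1}^N\Theta_j\ell_j,\qquad \chi(z,v)=\sigma\Big(\frac{\|z\|^2+v^2}4\Big).$$
Each $\Theta_j\ell_j$ is bounded and has a bounded Lipschitz gradient, with absolute constants. It vanishes, together with its gradient, outside the set
$$\{|y_{j-1}|>\tfrac12,\ \ |y_l|<\tfrac12\text{ for all }l\ge j\}.$$
These sets are disjoint, so any two points involve at most two summands. Hence $B$ is also bounded with a bounded Lipschitz gradient, uniformly in $N$.

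With $\mathcal K=\{(z,v):\|z\|\le v\}$, put
$$G(z,v)=22\sqrt{1+\operatorname{dist}^2((z,v),\mathcal K)}+\sqrt{1+\|z\|^2+v^2},$$
$$f=G+c_0\Big(\sum_{j=1}^N\ell_j-(1-\chi)B\Big).$$
Here $c_0\le\frac15$ is an absolute constant with $c_0|B|\,\|\nabla\chi\|\le\frac12$. Start at $x_0=(0,4,0)$. For absolute constants $L_0,C_0\ge1$, the function $f$ is $L_0$-smooth and $f(x_0)-\inf f\le C_0N$.

We claim that
$$|y_N|<1\ \Longrightarrow\ \|\nabla f(x)\|>c_0.\tag{2}$$
Both summands of $G$ are convex and minimized at the origin. If $\|(z,v)\|\ge1$, the radial derivative of $f$ in $(z,v)$ is therefore at least $1/\sqrt2-\frac12>\frac15$. Otherwise $\chi=1$. For the least $j$ with $|y_j|<1$, (Q1) then gives $\partial_{y_j}f<-c_0$.

**The components.** Give type $j$ to $n_j\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$ of the $n$ losses, and set $Z_j=Z\lceil n/m\rceil/n_j\in[Z,2Z]$. A loss of type $j$ is $f-Z_j\langle e_j,z\rangle$. These losses have mean $f$ and dissimilarity at most $2Z$.

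**Progress requires time in the gate.** Call $\{\|(z,v)\|<2\}$ the gate. Let $\Gamma$ be the sum of $\min(\alpha_t,1)$ over the steps that start in the gate.

Suppose $|y_l|\le\frac14$ for all $l\ge j$. Then $\Theta_j=1$, the derivatives of all the $\Theta$'s in these coordinates vanish, and $\ell_l$ vanishes nearby for $l>j$. Consequently,
$$\partial_{y_l}f=0\quad(l>j),\qquad\partial_{y_j}f=c_0\,\chi\,\partial_{y_j}\ell_j .$$
Let $\tau_j$ be the first time at which $|y_j|>\frac14$, with $\tau_0=0$. By induction on time, all coordinates after $y_j$ remain zero up to and including time $\tau_j$.

Between $\tau_{j-1}$ and $\tau_j$, the coordinate $y_j$ thus moves from zero to a magnitude above $\frac14$. It changes only in steps that start in the gate, and by at most $C\alpha_t$ in each. These time intervals are disjoint. So for an absolute $c_1>0$,
$$\text{a run that reaches }|y_N|>\tfrac14\text{ has }\Gamma\ge c_1N.\tag{3}$$

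**A phase provides little time in the gate.** Let $g$ and $h$ be the $z$- and $v$-components of the gradient used in a step. Let $\mathcal W=\{\|z\|<v+3\}$. Since $\|\nabla_zf\|\le24$, we have
$$\tfrac34Z\le\|g\|\le\tfrac94Z,\qquad-\langle w,g\rangle\ge\frac{Z}{2\sqrt m},\tag{4}$$
where $w$ is the vector of the current phase.

The polar cone of $\mathcal K$ is $-\mathcal K$. At distance $\rho$ from $\mathcal K$, the first summand of $G$ therefore has $v$-derivative at most $-22\rho/\sqrt{2(1+\rho^2)}$. Outside $\mathcal W$ we have $\rho\ge1$. It follows that $h\le\frac32$ everywhere and $h\le-9$ outside $\mathcal W$.

Define $U=v+4\|z\|/Z$ and $V=\min(U,4)$. Using $\|z^+\|\ge\big|\|z\|-\alpha\|g\|\big|$ and (4), a step of size $\alpha\ge0$ satisfies both
$$U^+\ge U-\alpha(h+9),\qquad U^+\ge v+\alpha-4\|z\|/Z.\tag{5}$$

Let $\mathcal W_0=\mathcal W\cap\{v<5\}$. This set contains the gate, and $\|z\|<8$ on it. A step from outside $\mathcal W$ does not decrease $U$, by the first inequality in (5). A step from $\mathcal W\setminus\mathcal W_0$ has $U^+\ge v-(v+3)/25\ge4$, by the second. Hence $V-\Gamma$ can decrease only in steps that start in $\mathcal W_0$.

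Consider the first and last such steps of a phase, at times $t_1\le t_2$. Between these times $\langle w,z\rangle$ increases by at most 16, so (4) gives
$$\sum_{t_1\le t<t_2}\alpha_t\le32\sqrt m/Z .$$
By the first inequality in (5), each of these steps lowers $V-\Gamma$ by at most $12\alpha_t$.

At time $t_2$, the second inequality gives $U^+\ge U+\alpha-64/Z$. If this step starts in the gate, then $U\le3$, and so $V^+\ge V+\min(\alpha,1)-64/Z$. In either case, $V-\Gamma$ falls by at most $64/Z$.

A phase therefore lowers $V-\Gamma$ by at most $448\sqrt m/Z$. Initially $V-\Gamma=4$, and $V\le4$ always. After $J$ phases, $\Gamma\le448J\sqrt m/Z$.

**Conclusion.** By (3), reaching $|y_N|>\frac14$ requires $J\ge c_2NZ/\sqrt m$, where $c_2=c_1/448$. Put $C_2=\max(100,2/c_2)$, assume $Z\ge2C_2$, and choose $m=\min\{n,\lfloor Z^2/C_2^2\rfloor\}$. Then $J\ge2$, so Lemma 1 gives
$$T\ge mJ/6\ge cNZ\min\{\sqrt n,Z\}.$$
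With fewer visits, all iterates and all their convex combinations have $|y_N|\le\frac14$, and (2) applies.

Finally, rescale with $A=L/L_0$ and $As=\varepsilon/c_0$, and take
$$Z=\frac{c_0\zeta}{2\varepsilon},\qquad N=\Big\lfloor\frac{c_0^2L\Delta}{L_0C_0\varepsilon^2}\Big\rfloor .$$
The assumption on $\varepsilon$ ensures that $Z\ge2C_2$ and $N\ge1$. The construction needs $m+N\le d$ dimensions, and any remaining ones are assigned to $z$. $\blacksquare$

#### Theorem 2: Strongly Convex Losses

**Construction.** Set
$$m=\max\{2,\min\{n\wedge d,T\}\},\qquad\kappa_0=\max\{168,\min\{\kappa/208,T/m\}\}.$$
These choices give
$$168\le\kappa_0\le\frac\kappa{208},\qquad m\le2T,\qquad\min\Big\{T,\frac{(n\wedge d)\kappa}{208}\Big\}\le m\kappa_0\le336T.\tag{6}$$

Write $x=(z,y)\in\mathbb R^{d-1}\times\mathbb R$ and $v=y/\sqrt{\kappa_0}$. With $\mathcal K=\{(z,v):\|z\|\le4v\}$, the loss of type $j$ is
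$$F_j=\tfrac12\|z-(1+v)e_j\|^2-v+51\operatorname{dist}^2((z,v),\mathcal K).$$
As a function of $x$, it is convex and 104-smooth. The mean over the $m$ types is
$$\tfrac12(1+\|z\|^2+v^2)+51\operatorname{dist}^2((z,v),\mathcal K).$$
This is $1/\kappa_0$-strongly convex in $x$ and is minimized at the origin, where $\nabla F_j=(-e_j,0)$. We analyze these losses first and rescale at the end.

**Two gradient inequalities.** Fix a step of type $j$ in a phase with vector $w$, and write $e=e_j$. The gradient of the cone term in $(z,v)$ lies in the polar cone. It therefore has the form $(P,-4b)$ with $\|P\|\le b$. The projection $(z,v)-(P,-4b)/102$ belongs to $\mathcal K$, which gives
$$b\ge6(\|z\|-4v).$$
The step is $z^+=z-\alpha g$ and $\kappa_0v^+=\kappa_0v-\alpha h$, where
$$g=z-(1+v)e+P,\qquad h=v-\langle e,z\rangle-4b .$$
First,
$$h+\langle e,g\rangle=-1-4b+\langle e,P\rangle\le-1.\tag{7}$$
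Second, let $0\le a\le1$ and $\|p\|\le\min(\|z\|,2)$. Then $\|p+aw\|\le3$ and $-\langle p+aw,e\rangle\le\|z\|-a/\sqrt m$. Therefore
$$h+\langle p+aw,g\rangle\le v+3|v|+5\|z\|-b-\frac a{\sqrt m}\le28v_+-\|z\|-\frac a{\sqrt m}.\tag{8}$$

**One step of any length.** Define
$$\varphi(z)=\max_{\|p\|\le2}\big(\langle p,z\rangle-\tfrac12\|p\|^2\big),\qquad U_a=\kappa_0v+\varphi(z)+a\langle w,z\rangle .$$
We have $0\le\varphi(z)\le\min(\frac12\|z\|^2,2\|z\|)$, and the maximizing $p$ has norm $\min(\|z\|,2)$. If $\|p\|\le2$ and $h+\langle p+aw,g\rangle\le0$, then for every $\alpha\ge0$,
$$U_a^+\ge\kappa_0v+\langle p+aw,z\rangle-\tfrac12\|p\|^2.\tag{9}$$
We use (9) in three ways.

(i) If $28v\le\|z\|+a/\sqrt m$, take the maximizing $p$. By (8), $U_a^+\ge U_a$.

(ii) If $\|z\|<28v$, take $\lambda=\min(1,28v)$ and $p=\lambda(e-aw)$. Then $p+aw=\lambda e+(1-\lambda)aw$ has norm at most 1. Inequality (7), together with (8) at $p=0$, gives $h+\langle p+aw,g\rangle\le-\lambda+28(1-\lambda)v\le0$. Hence
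$$U_a^+\ge\kappa_0v-\|z\|-2\lambda^2\ge(\kappa_0-84)v\ge\kappa_0v/2 .$$

(iii) If $\|z\|<28v$ and $a=0$, the same choice of $p$ gives
$$U_0^+\ge U_0-\tfrac12(\|z\|+\lambda)^2\ge U_0-2(28v)^2 .$$

**One phase.** Fix $0<\delta\le\kappa_0\sqrt m/(2240T)$. Put $\bar a=\delta\sqrt m$, which is at most 1 by (6). Define
$$\bar U=\frac{\kappa_0\delta}{56},\qquad V_a=\min(U_a,\bar U),\qquad\mathcal W_0=\{\|z\|<28v\le\delta\}.$$

No step of the phase decreases $V_{\bar a}$. Indeed, (i) applies unless $28v>\max(\|z\|,\delta)$, and in that case (ii) gives $U_{\bar a}^+\ge\bar U$.

In the same way, $V_0$ can decrease only in a step that starts in $\mathcal W_0$. By (iii), it then falls by at most $2\delta^2$. On $\mathcal W_0$ we also have $|V_{\bar a}-V_0|\le\bar a\delta$.

Take any initial part of the phase, and let $t_1\le t_2$ be its first and last steps that start in $\mathcal W_0$, if there are any. Before $t_1$ and after step $t_2$, the value $V_0$ does not decrease. Between $t_1$ and $t_2$, it falls by at most $2\bar a\delta$, because $V_{\bar a}$ does not decrease. Including step $t_2$, its total decrease is at most
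$$2\bar a\delta+2\delta^2\le4\sqrt m\,\delta^2 .$$

**The whole run.** Let $D=\sqrt{\kappa_0}\,\delta/56$, and start at $(0,y)$ with $y\ge D$. Then $V_0=\bar U$ initially. Lemma 1 and (6) give $J\le5T/m$, so the total decrease of $V_0$ is at most $20T\delta^2/\sqrt m\le\bar U/2$. At every iterate,
$$\tfrac12\sqrt{\kappa_0}\,D\le U_0\le\sqrt{\kappa_0}\,y+2\|z\|\le\tfrac32\sqrt{\kappa_0}\,\|x\|.$$
Thus $\|x_t\|\ge D/3$. The admissible values of $\delta$ cover every $D\le\kappa_0^{3/2}\sqrt m/(125440\,T)$.

**Averages.** Suppose all steps are at most $\kappa_0/56$. By (8) with $p=0$ and $a=0$, the coordinate $y$ can decrease only from a point with $\|z\|<28v$, and then $y^+\ge y/2$. At such a point $U_0\le(\kappa_0+56)v\le\frac43\sqrt{\kappa_0}\,y$, so $y\ge3D/8$. Every iterate therefore has $y\ge3D/16$, and so does every convex combination of iterates.

**Rescaling.** Use $\lfloor n/m\rfloor$ copies of each type, and let the remaining losses be zero. Steps on zero losses do nothing and can be deleted. Let $\eta\in[\frac12,1]$ be the fraction of nonzero losses.

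Rescale with $A=\mu\kappa_0/\eta$ and $s=\zeta/A$. The mean becomes $\mu$-strongly convex, and $104A\le L$ by (6). Steps of size at most $1/(112\mu)$ correspond to steps of size at most $\kappa_0/56$. The rescaled $D$ can be any number with
$$D^2\le c\,\frac{m\kappa_0\zeta^2}{\mu^2T^2}.$$
By (6), the right side is at least $c\,\Phi(T)$. Taking the largest such $D$ that is at most $R$ proves the theorem. $\blacksquare$

#### Corollary 1

Apply Theorem 2 with
$$\mu=\min\Big\{\frac L{35000},\ \frac\zeta{R\sqrt T},\ \Big(\frac{(n\wedge d)L\zeta^2}{R^2T^2}\Big)^{1/3}\Big\}.$$
Then $\Phi(T)\ge R^2$, so $f(x_t)-f(x^\star)\ge c\mu R^2$. $\blacksquare$

#### Theorem 3: Upper Bounds

Assume $x^\star=0$. Consider a pass $\pi_0,\dots,\pi_{M-1}$ that uses every index equally often. Put
$$g_j=\nabla f_{\pi_j}(0),\qquad S_j=\sum_{l<j}g_l,\qquad\nu^2=\frac1M\sum_{j<M}\|S_j\|^2 .$$
The following estimate follows the method of Mishchenko, Khaled and Richtárik (2020).

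**Lemma 2.** *On a convex problem, a pass with constant step $\alpha\le1/(2LM)$ satisfies*
$$\|x_M\|^2+2\alpha M\big(f(x_M)-f(0)\big)\le\|x_0\|^2+2LM\alpha^3\nu^2 .$$

*Proof.* Let $\tilde f_j(x)=f_{\pi_j}(x)-f_{\pi_j}(0)-\langle g_j,x\rangle$ and $d_j=\nabla\tilde f_j(x_j)$. Convexity and smoothness give $\langle d_j,x_j\rangle\ge\tilde f_j(x_j)+\|d_j\|^2/(2L)$. Combining this with the smoothness upper bound on $\tilde f_j(x_M)$,
$$\langle d_j,x_M\rangle\ge\tilde f_j(x_M)-\tfrac L2\|x_M-x_j\|^2+\tfrac1{2L}\|d_j\|^2 .$$
We have $x_M-x_j=\alpha S_j-\alpha\sum_{l\ge j}d_l$. Hence
$$\tfrac L2\sum_j\|x_M-x_j\|^2\le LM\alpha^2\nu^2+LM^2\alpha^2\sum_j\|d_j\|^2 .$$
Since $LM^2\alpha^2\le1/(4L)$, summation gives $\sum_j\langle d_j,x_M\rangle\ge M(f(x_M)-f(0))-LM\alpha^2\nu^2$. Finally, $x_0=x_M+\alpha\sum_jd_j$, so $\|x_0\|^2\ge\|x_M\|^2+2\alpha\sum_j\langle d_j,x_M\rangle$. $\square$

**Choice of order.** Take $M=n$. For a uniform permutation, $\mathbb E\langle g_j,g_l\rangle\le0$ when $j\ne l$, so $\mathbb E\nu^2\le n\zeta^2$.

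For $d<n$, we use the rearrangement argument of Chobanyan (1994). Take a permutation that minimizes $\nu$. By (Q3), there are signs for which $E_j=\sum_{l<j}\epsilon_lg_l$ satisfies $\frac1n\sum_j\|E_j\|^2\le Cd\zeta^2$.

List the positive indices in order, followed by the negative ones in reverse. In this new order, the sum preceding $g_j$ is $(S_j+E_j)/2$ if $\epsilon_j=1$, and $-(S_j-E_j)/2-g_j$ otherwise. Minimality and the triangle inequality give $\nu\le\nu/2+C\sqrt d\,\zeta$. In both cases we may therefore assume $\mathbb E\nu^2\le\bar\nu^2:=C(n\wedge d)\zeta^2$.

**Part (b).** Sum Lemma 2 over $K=\lfloor T/n\rfloor$ passes. The expected average gap at their ends is at most $R^2/(2\alpha nK)+L\alpha^2\bar\nu^2$. Choose $\alpha=\min\{1/(2Ln),\,(R^2/(L\bar\nu^2T))^{1/3}\}$.

**Part (a).** If $T\le12(n\wedge d)\kappa$, use (Q2). Otherwise let $K=\lfloor T/(3n)\rfloor$, so that $K\ge T/(4n)\ge3\kappa\log\frac{en}{n\wedge d}$. We run three stages of $nK$ steps each.

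The first stage is independent sampling. By (Q2), it leaves a mean squared error
$$\mathcal E_1\le C\big(\kappa R^2e^{-cT/\kappa}+\zeta^2/(\mu^2T)\big).$$
In the other two stages, Lemma 2 shows that the mean squared error $D_k$ after $k$ passes obeys
$$(1+\mu n\alpha_k)D_{k+1}\le D_k+2Ln\alpha_k^3\bar\nu^2.\tag{10}$$

The second stage uses $\alpha_k=1/(2Ln)$. Since $(1+\frac1{2\kappa})^{-K}\le e^{-K/(3\kappa)}\le(n\wedge d)/n$, it leaves
$$\mathcal E_2\le\frac{n\wedge d}{n}\,\mathcal E_1+\frac{\bar\nu^2}{2\mu Ln^2}.$$

The third stage uses $\alpha_k=3/(\mu ns)$ with $s=k+6\kappa$. Multiplying (10) by $s(s+1)(s+2)$ gives
$$(s+1)(s+2)(s+3)D_{k+1}\le s(s+1)(s+2)D_k+\frac{84L\bar\nu^2}{\mu^3n^2}.$$
By telescoping, the final error is at most
$$\Big(\frac{8\kappa}K\Big)^3\mathcal E_2+\frac{84L\bar\nu^2}{\mu^3n^2K^2}.$$
Substitute the bounds on $\mathcal E_1$ and $\mathcal E_2$, and use $\kappa/K\le\min(1,4n\kappa/T)$. Every term other than the exponential one is at most $C(n\wedge d)L\zeta^2/(\mu^3T^2)=C\,\Phi(T)$. $\blacksquare$

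#### Theorem 4: The Alignment Term

Assume $x^\star=0$. Put $M=2n$, $\gamma=6/\mu$ and $s=k+12L/\mu$. The step in pass $k$ is $\alpha=\gamma/(Ms)\le1/(2LM)$. Let $X_k$ be the iterate at the start of that pass.

By Lemma 2, $\|X_k\|$ converges and $\sum_k(f(X_{k+1})-f(0))/s<\infty$. The minimizer is unique, so $X_k\to0$. Eventually $f(X_k)-f(0)\ge\frac\mu4\|X_k\|^2$, and Lemma 2 then gives
$$(1+3/s)\|X_{k+1}\|^2\le\|X_k\|^2+O(s^{-3}).$$
The telescoping argument above yields $X_k=O(1/k)$.

Now write $g_i=\nabla f_i(0)$ and $H_i=\nabla^2f_i(0)$ for each loss $i$. All iterates in pass $k$ are $O(\alpha)$, and the $j$-th one equals $X_k-\alpha S_j+O(\alpha^2)$. At the two occurrences of index $i$, the prefix sums are $\sum_{l<i}g_l$ and $\sum_{l>i}g_l$, which add up to $-g_i$. Since $\nabla r(0)=\frac1n\sum_iH_ig_i$, Taylor expansion gives
$$X_{k+1}=X_k-\alpha M\Big(HX_k+\frac\alpha2\nabla r(0)\Big)+o(\alpha^2).$$
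The bounded sequence $\xi_k=MsX_k$ therefore satisfies
$$\xi_{k+1}=\xi_k-\frac1s\Big((\gamma H-I)\xi_k+\frac{\gamma^2}2\nabla r(0)+o(1)\Big).$$
Let $\xi=-\frac{\gamma^2}2(\gamma H-I)^{-1}\nabla r(0)$. Since $\gamma H-I\succeq5I$, for large $k$ we have $\|\xi_{k+1}-\xi\|\le(1-5/s)\|\xi_k-\xi\|+o(1/s)$. Hence $\xi_k\to\xi$, which is the stated limit.

For any vector $p$, the Cauchy–Schwarz inequality gives
$$\langle p,\nabla r(0)\rangle^2\le\langle p,Hp\rangle\cdot\frac1n\sum_i\langle g_i,H_ig_i\rangle\le L\zeta^2\langle p,Hp\rangle .$$
Thus $\|H^{-1}\nabla r(0)\|^2\le L\zeta^2/\mu$, and $\|\xi\|^2\le(18/5)^2L\zeta^2/\mu^3\le13L\zeta^2/\mu^3$. $\blacksquare$

#### Theorem 5: Arbitrary Real Step Sizes

**Construction.** Let $q(s)=s+\sqrt{1+s^2}$. Then $q(-s)=1/q(s)$ and $0<q'\le\min(2,q)$. Define $\varphi$ by
$$\varphi(0)=0,\qquad\varphi'=\frac{q-1}{q+1}.$$
The function $\varphi$ is even, with $|\varphi'|<1$ and $0<\varphi''=2q'/(q+1)^2\le\frac12$.

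Fix $0<\theta\le\frac14$. The map $b(s)=s+\theta^2\varphi(s)$ is an analytic bijection of $\mathbb R$ with $\frac{15}{16}\le b'\le\frac{17}{16}$. Define $Q$ by $Q(0)=0$ and $Q'(b(s))=q(s)$. For $x=(z,y)\in\mathbb R^2$ and $v=\theta y$, let
$$f_\pm(x)=\pm z+v+Q(\pm z-v).$$
Since $Q''(b(s))=q'(s)/b'(s)$, both losses are analytic, convex and 4-smooth. Direct computation gives
$$\nabla f_\pm(0)=(\pm2,0),\qquad\nabla^2f(0)=\operatorname{diag}(1,\theta^2),\qquad\nabla r(0)=(0,-2\theta).$$
In particular, $x^\star=0$.

**One step.** Define $U=v/\theta^2+\varphi(z)$ and suppose $U>0$. By symmetry, it suffices to consider a step on $f_+$. Let $s$ solve $b(s)=z-v$. The derivatives of $f_+$ in $(z,v)$ are
$$g=1+q(s),\qquad h=1-q(s)=-\varphi'(s)\,g .$$
The step is $z^+=z-\alpha g$ and $v^+=v-\alpha\theta^2h$. With $s$ held fixed, it leaves $v/\theta^2+\varphi'(s)z$ unchanged for every real $\alpha$. By convexity of $\varphi$,
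$$U^+\ge\frac v{\theta^2}+\varphi(s)+\varphi'(s)(z-s)\ge U-\min\big\{\tfrac14(z-s)^2,\ 2|z-s|\big\}.$$
Moreover, $b(z)-b(s)=\theta^2U$, so $|z-s|\le\frac{16}{15}\theta^2U$. It follows that
$$U^+\ge U\big(1-\tfrac12\min\{\theta^4U,1\}\big)>0,\qquad\text{and hence}\qquad\frac1{U^+}\le\frac1U+\theta^4 .$$
Starting from $(0,D)$ with $D>0$, we obtain
$$U(x_t)\ge(\theta/D+\theta^4t)^{-1}.\tag{11}$$

**Part (a).** Since $U\le y/\theta+|z|\le2\|x\|/\theta$, inequality (11) gives $\|x_T\|\ge(2/D+2\theta^3T)^{-1}$. Take $\theta^2=4\mu/L$ and rescale by $(L/4,\,2\zeta/L)$. The smallest eigenvalue of $\nabla^2f(0)$ becomes $\mu$, and $\|\nabla r(0)\|$ becomes $\frac12\zeta\sqrt{L\mu}$. The bound becomes the one stated.

**Part (b).** Put $D=LR/(2\zeta)$ and $\theta=\min\{\frac14,\,1/D,\,(TD)^{-1/3}\}$. For $t\le T$, (11) gives
$$|z|+|v|\ge\theta^2U\ge\theta D/2 .$$
On the set $|z|+|v|\le\frac12$ we have $Q''(\pm z-v)\ge\frac14$, so $f$ is $\frac14$-strongly convex there as a function of $(z,v)$. Hence $f-f(0)\ge\theta^2D^2/64$ wherever $|z|+|v|=\theta D/2$. By convexity, the same holds wherever $|z|+|v|\ge\theta D/2$. The rescaling from part (a) multiplies values by $\zeta^2/L$ and gives the claim. $\blacksquare$

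### A.3 Limitations

The lower bounds are worst-case statements with unoptimized constants. They do not rule out gains from scheduling on particular problems. They concern updates of the form (1), and so exclude momentum, preconditioning, control variates, averaging of models during training, and regrouping the $f_i$ into new mini-batches.

The convex class bounds the dissimilarity only at the minimizer, which is all that the upper bounds require. In Theorem 5, the mean loss is strongly convex near its minimizer but not globally, and the bound counts steps rather than visits.

All results concern optimization error. They make no claim about whether the bias helps generalization.
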